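# Polynomial Mixing of the Domain Search in Well-Specified Domain Latent Class Models with Bounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain Latent Class Models (DLCMs) are fitted by a Metropolis search that remixes two groups of items at a time. We determine how fast the lazy version of this search converges. We use the default priors and fix bounds on the domain size $m$ and on the numbers of categories and classes. Suppose the model is well specified and the class labels are given. Then, with any prescribed probability, the search mixes in time polynomial in the numbers of items $J$ and subjects $n$. This holds at every sample size and every strength of dependence. For $n\ge J$ we find the relaxation time up to constant factors and an additive $J^2$. It has order $J^2$ for domains held together by detectable pairwise dependence. For pure higher-order interactions it grows as a power of $n$, so more data slow the search. One additional move gives relaxation time $O(J^m)$ for all $n$. Polynomial convergence extends to latent labels, given separated classes, probabilities bounded below, a large enough sample and a warm start.

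*Keywords:* Latent Class Model, Local Dependence, Split–Merge MCMC, Spectral Gap, Model Selection

## 1 Introduction

### 1.1 Problem Statement

Bowers and Culpepper (2022) relax the conditional independence assumption of latent class analysis by partitioning the items into *domains*. Within a class, different domains are independent and each domain has an unrestricted joint distribution. The partition is unknown. Their sampler looks for it by repeatedly choosing two domains and redistributing their items.

The method rests on this search, and the number of partitions is superexponential in $J$. Its authors argue through examples that remixing escapes many local modes. In their homogeneous simulations with 24 items, the true structure typically appears after about 30 iterations. They give no convergence rate.

There are two obstacles to proving one.

- Items can be dependent jointly while independent in pairs. Every path to such a domain then passes through structures of lower posterior probability.
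- Many domains can lie near the detection threshold. The posterior may then be spread over exponentially many structures.

We ask whether the search converges in polynomial time regardless, and what determines its speed.

### 1.2 Contribution to Past Work

Marbac et al. (2016) also search over partitions of items, and Jain and Neal (2004) use split and merge moves on partitions of subjects. We know of no mixing bound for either item search. Lee and Gu (2026) prove block recovery for a non-Bayesian estimator in a related ordinal model. They assume that each block is connected by pairwise correlations above the noise level.

The closest mixing results concern variable selection (Yang et al., 2016), directed graphs (Zhou and Chang, 2023) and community detection (Zhuo and Gao, 2021). These proofs route states to one dominant model, so they need conditions under which the posterior concentrates. Kumar et al. (2025) sample spike-and-slab posteriors at every signal strength, using a purpose-built algorithm. When domains have at most two items, structures are matchings. The bound of Jerrum and Sinclair (1989) for matchings is polynomial in the largest weight, which here can be exponential in $n$.

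We make four contributions. All concern well-specified models with bounded domain size and bounded numbers of categories and classes.

1. Given the labels, the search mixes in polynomial time, with no condition on the sample size or the pattern probabilities (Theorem 1).
2. Given the labels and $n\ge J$, its relaxation time is determined by an explicit barrier computed inside single true domains (Theorem 2).
3. Given the labels, adding one move removes all dependence of the relaxation bound on $n$ (Theorem 3).
4. With separated classes, probabilities bounded below, enough subjects and a warm start, the full sampler converges in polynomial time (Theorem 4).

We use several classical tools: the form of Bayes factors for contingency tables (Good, 1976), path comparisons (Diaconis and Stroock, 1991), and a barrier modeled on the critical height of Holley and Stroock (1988). The new step is to show that all spurious domains together have bounded weight, whatever the true parameters. This reduces the search to independent searches inside the true domains, none of which needs to concentrate.

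Section 2 sets up notation and Section 3 controls spurious domains. Sections 4 and 5 treat given and latent labels, and Section 6 concludes. Proofs are in the appendices.

## 2 Domain Notation

Item $j$ has $Q_j$ categories, with $2\le Q_j\le Q$. A set $S$ of items has $R_S=\prod_{j\in S}Q_j$ patterns. The labels $\mathbf c$ place $n_c$ of the $n\ge1$ subjects in class $c$, for each of $C$ classes. A *structure* $\mathcal P$ is a partition of the items into domains of at most $m$ items. Here $m$ is the parameter MaxItems, and $2\le m<J$.

In a *homogeneous* DLCM all classes share one structure. In a *heterogeneous* DLCM each class has its own. Given the labels, the heterogeneous posterior and search consist of $C$ independent one-class copies. Sections 2–4 are therefore written for the homogeneous case. They apply to each heterogeneous class with $C=1$ and $n=n_c$.

**Definition 1.** The model is *well specified* if there is a structure $\mathcal P^*$ such that, given the labels, subjects are independent and those in class $c$ have law $p_c=\bigotimes_{B\in\mathcal P^*}p_{c,B}$. The sets $B$ are the *true domains*.

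We write $p_{c,S}$ for a marginal and $\hat p_{c,S}$ for its empirical version. Fix $\delta\in(0,1/2)$. The letter $K$ denotes a sufficiently large constant depending only on $m,Q,C,\delta$ and the tuning parameter $p_{\rm empty}\in(0,1)$. Its value may change between lines. We write $a\asymp b$ when $b/K\le a\le Kb$.

### 2.1 Domain Posterior

We use the defaults of Bowers and Culpepper: uniform Dirichlet priors and $D=J^2-1$ buckets. If $n_{cSr}$ members of class $c$ show pattern $r$ on $S$, the marginal likelihood of $S$ is
$$M(S)=\prod_c\frac{(R_S-1)!\,\prod_r n_{cSr}!}{(n_c+R_S-1)!}.$$
The prior of $\mathcal P$ is proportional to $\frac{D!}{(D-|\mathcal P|)!}\prod_{S\in\mathcal P}a(S)$. The bucket prior has $a(S)=1$, and the pattern adjusted prior has $a(S)=((R_S-1)!)^{-C}$. All results hold for both. Put
$$w(S)=J^2a(S)M(S),\qquad w(\mathcal P)=\prod_{S\in\mathcal P}w(S),\qquad Z=\sum_{\mathcal P}w(\mathcal P).$$
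Since $J^{2k}/3\le D!/(D-k)!\le J^{2k}$ for $k\le J$, the posterior $\mu$ given the labels satisfies
$$\mu(\mathcal P)\asymp w(\mathcal P)/Z. \tag{1}$$

We do not impose the identifiability restriction that Bowers and Culpepper place on the prior. For homogeneous models with $C\ge2$, their inequality holds automatically once $J\ge3m\lceil\log_2C\rceil$.

### 2.2 Domain Metropolis–Hastings Step

A domain $S$ is chosen uniformly. If $|S|>1$, its partner $S'$ is empty with probability $p_{\rm empty}$. Otherwise $S'$ is uniform among the other domains. The proposal is uniform among the other partitions of $S\cup S'$ into at most two parts of size at most $m$. It is accepted with the Metropolis–Hastings probability. As usual in mixing theory we make the step *lazy*, so that it does nothing with probability $1/2$.

A move is a *split* of one domain, a *merge* of two, or an *exchange* of items between two. Let $q(\mathcal P,\mathcal P')$ be $1/J$ for a split and $1/J^2$ for a merge or exchange. Since $J/m\le|\mathcal P|\le J$, each move is proposed with probability of order $q$. The transition matrix $P$ therefore satisfies
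$$\mu(\mathcal P)P(\mathcal P,\mathcal P')\asymp \frac{f(\mathcal P,\mathcal P')}{Z},\qquad f(\mathcal P,\mathcal P')=\min\{w(\mathcal P)q(\mathcal P,\mathcal P'),\ w(\mathcal P')q(\mathcal P',\mathcal P)\}. \tag{2}$$

The *relaxation time* $t_{\rm rel}$ is the least $T$ such that $\operatorname{Var}_\mu g\le T\mathcal E(g)$ for all $g$, where
$$\mathcal E(g)=\tfrac12\sum_{\mathcal P,\mathcal P'}\mu(\mathcal P)P(\mathcal P,\mathcal P')\{g(\mathcal P)-g(\mathcal P')\}^2 .$$
From any start, a lazy reversible chain is within $\varepsilon$ of $\mu$ in total variation after $t_{\rm rel}\log(1/(\varepsilon\min\mu))$ steps (Levin and Peres, 2017, Chapter 12).

## 3 Spurious Domains

The *pieces* of a nonempty set $S$ are its nonempty intersections with the true domains. The set is *pure* if it has one piece and *mixed* otherwise. A structure is pure if all its domains are. Let $\mathcal P^S$ be $\mathcal P$ with the domain $S$ replaced by its pieces. Let $\mathcal P^\circ$ be the result of doing so for every domain.

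**Example 1.** Let $\mathcal P^*=\{123,45\}$ and $\mathcal P=\{124,3,5\}$. The domain $124$ is mixed, with pieces $12$ and $4$, and $\mathcal P^\circ=\{12,3,4,5\}$. △

For $S$ with pieces $A_1,\dots,A_k$, put $u(S)=w(S)/\prod_iw(A_i)$. Define
$$W=\sum_{S\text{ mixed},\ |S|\le m}u(S),\qquad \Xi=\sum_{(T,A)}\frac{u(T\cup A)}{u(T)}.$$
The second sum runs over nonempty $T$ and pure $A$ such that $|T\cup A|\le m$ and the true domain containing $A$ misses $T$.

**Lemma 1.** *Let $S$ be the disjoint union of nonempty sets $A_1,\dots,A_k$, with $k\ge2$ and $|S|\le m$. Put*
$$F=\frac{M(S)}{\prod_iM(A_i)},\qquad d=R_S-1-\sum_i(R_{A_i}-1),\qquad I_c=\mathrm{KL}\Big(\hat p_{c,S}\,\Big\|\bigotimes_i\hat p_{c,A_i}\Big).$$

*(a) For all data, $F\ge n^{-CR_S}/K$ and $F\ge(2n)^{-K}\exp(\sum_cn_cI_c)$.*

*(b) If the $A_i$ are mutually independent in every class, then $\mathbb EF\le K$.*

*(c) If also $k=2$, then $\mathbb EF^{6/7}\le Kn^{-3d/7}$.*

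**Lemma 2.** *In a well-specified model, the following hold with probability at least $1-\delta$. We have $W\le K$. If $n\ge J$, then also $\Xi\le K$ and $W\le Kn^{-1/6}$.*

Both lemmas are proved in Appendix A. Their constants do not depend on the pattern probabilities, which may include structural zeros.

## 4 MCMC with Given Classes

### 4.1 Polynomial Mixing

**Theorem 1.** *Consider a well-specified model with the true labels given, any $n$, and any pattern probabilities. With probability at least $1-\delta$,*
$$t_{\rm rel}\le KJ^{2m-2}\,n^{CQ^m}.$$
*From every starting structure, the search is within $\varepsilon$ of $\mu$ after $t_{\rm rel}\{KJ(n+\log J)+\log(1/\varepsilon)\}$ steps.*

The proof is in Appendix B. It also gives a bound for arbitrary data, in terms of the value of $W$ at any candidate structure. That value can be computed in polynomial time.

The requirement that the true domains fit within $m$ cannot be dropped.

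**Example 2.** Take $C=1$, $m=2$, and six binary items forming a symmetric Markov chain with successive correlations $r,1.1r,r,1.1r,r$. Here $r$ is small and fixed. Score a structure by the total mutual information of its pairs, in units of $r^2/2$. As $n\to\infty$, the ratio $n^{-1}\log w(\mathcal P)$ converges to a common constant plus $r^2/2$ times the score.

Up to $O(r^2)$, structures containing both $23$ and $45$ score $2.42$. Any other structure reached from them in one move scores at most $2.21$, while $\{12,34,56\}$ scores $3$. Taking $g$ to be the indicator of the first family shows that $t_{\rm rel}$ grows exponentially in $n$. △

### 4.2 The Order of the Relaxation Time

Fix a true domain $B$. The moves and the quantities $w,q,f$ are defined on partitions of $B$ by the same formulas. Let $\tau_B$ be a partition of $B$ of largest weight.

**Definition 2.** The *barrier* of $B$ is
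$$H_B=\max_{\tau\ne\tau_B}\ \min_{\text{paths }\tau\to\tau_B}\ \max_{\text{moves }e\text{ of the path}}\frac{w(\tau)}{f(e)},$$
where paths run through partitions of $B$. Set $H_B=0$ if $|B|=1$, and put $H=\max_BH_B$.

**Theorem 2.** *In the setting of Theorem 1, the following hold with probability at least $1-\delta$. For any $n$, we have $t_{\rm rel}\ge H/K$. If $n\ge J$, then $t_{\rm rel}\le K(H+J^2)$.*

A calculation on at most $m$ items at a time thus determines the speed of the whole search. The proof is in Appendix B. We evaluate the barrier in two cases, with proofs in Appendix C.

**Corollary 1** (Pairwise dependence). *Call items $j,j'$ linked if, for some class $c$,*
$$n_c\|p_{c,\{j,j'\}}-p_{c,j}\otimes p_{c,j'}\|_1^2\ge K\log(nJ).$$
*Suppose $n\ge J$, every true domain is connected by links, and some true domain has at least two items. With probability at least $1-\delta$, we have $t_{\rm rel}\asymp J^2$ and $\mu(\mathcal P^*)\ge1-Kn^{-1/6}$.*

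An iteration contains $J$ steps by default. The relaxation time is then of order $J$ iterations, whatever $n$ is. This agrees with the simulations mentioned in Section 1.1.

**Corollary 2** (Pure interaction). *Let one true domain consist of $k$ binary items, $3\le k\le m$, and let the others be single items. Suppose $n_c\ge\delta n$ for all $c$, and*
$$p_{c,B}(x)=2^{-k}\{1+\beta_c(-1)^{x_1+\dots+x_k}\},\qquad\delta\le|\beta_c|\le1 .$$
*Put $b_k=\frac C2(2^{\lfloor k/2\rfloor}+2^{\lceil k/2\rceil}-k-2)$. If $n\ge K\log J$, the following hold with probability at least $1-\delta$.*

*(a) $t_{\rm rel}\ge J^{2k-2}n^{b_k}/K$. If also $n\ge J$, then $t_{\rm rel}\asymp J^{2k-2}n^{b_k}$.*

*(b) Every $\mu$-reversible chain that uses only splits, merges and exchanges has relaxation time at least $J^{2k-4}n^{b_k}/K$.*

**Example 3.** With two classes and $n\ge J$, interactions of order 3, 4 and 10 give relaxation times of order $J^4n$, $J^6n^2$ and $J^{18}n^{52}$. More data make the true domain more evident. They also increase the penalty on every intermediate domain needed to reach it. △

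Taking $k=m$ and $n$ of order $\log J$ shows that the exponent $2m-2$ in Theorem 1 is optimal. Taking $n$ large shows that the exponent of $n$ must grow exponentially with $m$.

### 4.3 A Block Move

By Corollary 2(b), retuning the proposal cannot remove the power of $n$. A different move can. Choose $k$ uniformly from $\{2,\dots,m\}$, and then a uniform set $T$ of $k$ items. If $T$ is a union of domains, propose a uniform partition of $T$ and apply the Metropolis rule.

**Theorem 3.** *In the setting of Theorem 1, let each step be the original step or a lazy block move, with equal probability. With probability at least $1-\delta$, the resulting chain has relaxation time at most $KJ^m$.*

The proof is in Appendix B. The upper bounds for the original search remain valid for this chain, up to a factor of two.

## 5 MCMC with Latent Classes

One iteration of the full sampler first makes domain steps. It then draws the pattern probabilities $\theta$, the class probabilities $\pi$ and the labels from their full conditionals. Put
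$$\Lambda=\min_{c\ne c'}\sum_j\|p_{c,j}-p_{c',j}\|_2^2,\qquad \ell=\log(nJ).$$
We say the sampler has *converged* if, after a uniformly random renaming of the classes, the joint law of labels and structures is within $\delta$ of the posterior in total variation.

**Theorem 4.** *Let the subjects be drawn independently from a well-specified DLCM with $C\ge2$ classes, and fit $C$ classes. Suppose all class probabilities, and all pattern probabilities of the true domains, are at least $\delta$. Suppose*
$$\Lambda\ge K\ell,\qquad n\ge K(J/\Lambda)^2\ell^3 .$$
*With probability at least $1-\delta$ over the data, the following hold from every starting structure.*

*(a) For a homogeneous model, use the default $J$ domain steps per iteration. If at most $n\Lambda/(KJ)$ starting labels are wrong, the sampler has converged after $(nJ)^K$ iterations.*

*(b) For a heterogeneous model, use at least $(nJ)^K$ domain steps per class and iteration. If at most $J\ell/\Lambda$ starting labels are wrong, the sampler has converged after two iterations.*

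The proof is in Appendix D. Again, no minimum strength of dependence is assumed. If the classes differ appreciably on a fixed fraction of the items, then $\Lambda\asymp J$. In that case $n$ of order $\log^3J$ suffices, and part (a) tolerates a fixed fraction of wrong labels.

Bowers and Culpepper start their sampler by farthest-point clustering in $L_1$ distance. Suppose all expected between-class distances exceed all expected within-class distances by $K\sqrt{J\ell}$. By the bounded differences inequality, the observed distances are ordered in the same way with probability at least $1-\delta$. Their default start then has no wrong labels, up to renaming.

## 6 Conclusion

Given the labels, the domain search of a well-specified DLCM with bounded domains mixes in polynomial time, however weak or intricate the dependence. For $n\ge J$, barriers inside the true domains set its speed. Pure interactions create barriers that grow with the sample, and a block move removes them.

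Our constants grow quickly with $m$, and we do not claim that the factor separating mixing time from relaxation time in Theorem 1 is sharp. For latent labels, overlapping classes and arbitrary starts remain open.

## Appendix A Spurious Domains

**Proof of Lemma 1.** Write $F=\prod_cF_c$ and fix a class with $\nu=n_c$ members. Let $N_S$ be the number of sequences of $\nu$ patterns on $S$ that have the observed counts. The class's factor in $M(S)$ is the reciprocal of $\binom{\nu+R_S-1}{R_S-1}N_S$. Hence
$$F_c=\frac{\rho}{h(t)},\qquad \rho=\frac{\prod_i\binom{\nu+R_{A_i}-1}{R_{A_i}-1}}{\binom{\nu+R_S-1}{R_S-1}}\asymp(\nu+1)^{-d},\qquad h(t)=\frac{N_S}{\prod_iN_{A_i}},$$
where $t$ is the table of counts on $S$. The number $h(t)$ is the probability of $t$ when the responses to each $A_i$ are independently shuffled among the subjects.

*(a)* The first bound follows from $h(t)\le1$. The second follows from the standard inequalities $(\nu+1)^{-R_S}e^{\nu\hat H}\le N_S\le e^{\nu\hat H}$, where $\hat H$ is the empirical entropy on $S$, applied to $S$ and to each $A_i$.

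*(b)* Condition on the counts of every $A_i$. By independence, the conditional law of $t$ is $h$. So the conditional mean of $F_c$ is $\rho$ times the number of tables with these margins.

Choose a baseline pattern for each $A_i$. Exactly $d$ cells differ from the baseline in at least two coordinates. These cells and the margins determine the table. There are thus at most $(\nu+1)^d$ tables, and $\mathbb EF_c\le K$. The classes are independent, which gives (b).

*(c)* Identify $t$ with these $d$ counts, and let $\bar t$ be its conditional mean. Put
$$\omega(t)=\big(1+\|t-\bar t\|/\sqrt{\nu+1}\big)^{d+1}.$$
Each count is hypergeometric, so Hoeffding's (1963) inequality gives $\sum_th(t)\omega(t)^6\le K$. Also $\sum_{t\in\mathbb Z^d}\omega(t)^{-1}\le K(\nu+1)^{d/2}$. By Hölder's inequality, the conditional mean of $F_c^{6/7}$ is
$$\rho^{6/7}\sum_th(t)^{1/7}\le\rho^{6/7}\Big(\sum_th\omega^6\Big)^{1/7}\Big(\sum_t\omega^{-1}\Big)^{6/7}\le K(\nu+1)^{-3d/7}.$$
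Multiply over the classes, one of which has at least $n/C$ members. ∎

**Proof of Lemma 2.** At most $(2^mJ)^k$ sets have $k$ pieces. By Lemma 1(b), each has $\mathbb Eu(S)\le KJ^{-2(k-1)}$. So $\mathbb EW\le K\sum_{k=2}^mJ^{2-k}\le K$, and Markov's inequality bounds $W$.

Now let $n\ge J$. Let $\Xi_k$ be the part of $\Xi$ in which $T\cup A$ has $k$ pieces. It has at most $KJ^k$ terms. Each is of order $J^{-2}F$ for the independent sets $T$ and $A$, with $d=(R_T-1)(R_A-1)\ge2^{k-1}-1$. Subadditivity of $x^{6/7}$ and Lemma 1(c) give
$$\mathbb E\,\Xi_k^{6/7}\le KJ^{k-12/7}n^{-3(2^{k-1}-1)/7}\le Kn^{(7k-9-3\cdot2^{k-1})/7}.$$
The last exponent is $-1/7$ for $k=2$ and at most $0$ for $k\ge3$. By Markov's inequality, $\Xi_2\le Kn^{-1/6}$ and $\Xi\le K$ with the required probability. Adding the pieces of $S$ one at a time writes $u(S)$ as a product of terms of $\Xi$, the first of which belongs to $\Xi_2$. Hence $W\le\Xi_2(1+\Xi)^m$. ∎

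## Appendix B MCMC with Given Classes

This appendix is deterministic. The data and labels are arbitrary, and any structure may play the role of $\mathcal P^*$.

**Proposition 1.**

*(i) $t_{\rm rel}\le Ke^{3W}J^{2m-2}n^{CQ^m}$.*

*(ii) $e^{-2W}H/K\le t_{\rm rel}\le Ke^{2W}\{H+(1+\Xi)^{m+1}J^2\}$.*

*(iii) With block moves, the relaxation time is at most $Ke^{3W}J^m$.*

Together with Lemma 2, this proves Theorems 1–3. For the last statement of Theorem 1, note that $e^{-Kn}\le M(S)\le1$ and that there are at most $J^J$ structures. Hence $\log(1/\min\mu)\le KJ(n+\log J)$.

### B.1 Reduction to Pure Structures

A structure $\mathcal P$ is determined by $\mathcal P^\circ$ and its mixed domains, and $w(\mathcal P)=w(\mathcal P^\circ)\prod_{S\in\mathcal P}u(S)$. So for every pure structure $\sigma$,
$$w(\sigma)\le\sum_{\mathcal P:\,\mathcal P^\circ=\sigma}w(\mathcal P)\le e^Ww(\sigma). \tag{3}$$
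On pure structures, $w$ is proportional to a product measure with one coordinate for each true domain. Let $\mathcal P|_B$ be the partition that $\mathcal P$ induces on $B$, and let $Z_B$ be the total weight of the partitions of $B$. By (1) and (3),
$$\frac{e^{-W}w(\tau)}{KZ_B}\le\mu(\mathcal P|_B=\tau)\le\frac{Ke^Ww(\tau)}{Z_B}. \tag{4}$$

For pure $\sigma$, let $\sigma[B]$ be $\sigma$ with its partition of $B$ replaced by $\tau_B$. For a function $g$, define
$$V_1=\sum_{\sigma\text{ pure}}\sum_Bw(\sigma)\{g(\sigma)-g(\sigma[B])\}^2,\qquad V_2=\sum_{\mathcal P}\sum_{S\in\mathcal P\text{ mixed}}w(\mathcal P)\{g(\mathcal P)-g(\mathcal P^S)\}^2 .$$

**Lemma 3.** *There is a number $\bar g$ with $\sum_{\mathcal P}w(\mathcal P)\{g(\mathcal P)-\bar g\}^2\le4e^{2W}(V_1+V_2)$.*

*Proof.* Let $\bar g$ be the mean of $g$ under the product measure on pure structures. The variance under a product measure is at most the sum of the expected one-coordinate variances (the Efron–Stein inequality). Each of these is at most the second moment about $g(\sigma[B])$. With (3), this gives
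$$\sum_{\mathcal P}w(\mathcal P)\{g(\mathcal P^\circ)-\bar g\}^2\le e^WV_1 .$$

Next list the mixed domains of $\mathcal P$ as $S_1,\dots,S_r$. Put $\mathcal P_0=\mathcal P$ and $\mathcal P_i=(\mathcal P_{i-1})^{S_i}$. By Cauchy–Schwarz,
$$\{g(\mathcal P)-g(\mathcal P^\circ)\}^2\le\sum_{i=1}^r2^i\{g(\mathcal P_{i-1})-g(\mathcal P_i)\}^2 .$$
Multiply by $w(\mathcal P)$ and sum over $\mathcal P$. Given $\mathcal P_{i-1}=\mathcal R$, the structure $\mathcal P$ is determined by $\{S_1,\dots,S_{i-1}\}$, and $2^iw(\mathcal P)=2w(\mathcal R)\prod_{l<i}2u(S_l)$. So the term $\{g(\mathcal R)-g(\mathcal R^S)\}^2$ receives total coefficient at most
$$2w(\mathcal R)\prod_{S'\text{ mixed}}(1+2u(S'))\le2e^{2W}w(\mathcal R).$$
The sum is therefore at most $2e^{2W}V_2$. Combine the two bounds using $(x+y)^2\le2x^2+2y^2$. ∎

### B.2 Upper Bounds

Let $E(g)$ be the sum of $f(\mathcal P,\mathcal P')\{g(\mathcal P)-g(\mathcal P')\}^2$ over unordered pairs joined by a move. By (1), (2) and Lemma 3, a bound $V_1+V_2\le\kappa E(g)$ for all $g$ implies $t_{\rm rel}\le Ke^{2W}\kappa$.

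*The sum $V_1$.* Join $\sigma$ to $\sigma[B]$ by an optimal simple path from Definition 2, leaving the other true domains fixed. Their weight multiplies $w(\sigma)$ and every $f(e)$ on the path by the same factor. Each path has at most $K$ moves, and each move lies on at most $K$ paths. By Cauchy–Schwarz, $V_1\le KH\,E(g)$.

*The size of $H$.* Given a partition $\tau$ of $B$, merge parts until at most two remain. Do the same for $\tau_B$. The two results are equal or joined by a move, so we obtain a path from $\tau$ to $\tau_B$.

Every partition on this path arises from $\tau$ or $\tau_B$ by at most $m-2$ merges. By Lemma 1(a), its weight is at least $w(\tau)J^{-2(m-2)}n^{-CQ^m}/K$. Here we used that the numbers $R_S$ of the parts of a partition of $B$ sum to at most $R_B$. Since $f(e)$ is at least $J^{-2}$ times the smaller endpoint weight,
$$H\le KJ^{2m-2}n^{CQ^m}.$$

*The sum $V_2$.* Number the true domains. List the pieces of a mixed $S$ in this order as $A_1,\dots,A_k$, and say that $S$ *extends* each of the sets $A_1\cup\dots\cup A_i$. Join $\mathcal P$ to $\mathcal P^S$ by splitting off $A_k,A_{k-1},\dots,A_2$ in turn.

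Consider a move on this path that splits $T\cup A$ into $T$ and its last piece $A$. Put $w_0=w(\mathcal P^S)$, which depends only on the move. Then
$$f=w_0\min\{u(T\cup A)/J,\ u(T)/J^2\},\qquad w(\mathcal P)=w_0u(S).$$
Given the move, the pair $(\mathcal P,S)$ is determined by $S$, which extends $T\cup A$. Let $U$ be the sum of $u(S)$ over all such $S$. By Cauchy–Schwarz, $V_2\le m\kappa_2E(g)$, where
$$\kappa_2=\max_{(T,A)}\ \max\Big\{\frac{JU}{u(T\cup A)},\ \frac{J^2U}{u(T)}\Big\}.$$

For (i), use $U\le W$. By Lemma 1(a), a set with at most $m-1$ pieces has $u\ge J^{-2(m-2)}n^{-CQ^m}/K$. This always covers $T$. It covers $T\cup A$ unless that set has $m$ pieces, in which case $U=u(T\cup A)$. Thus $\kappa_2\le K(1+W)J^{2m-2}n^{CQ^m}$, and (i) follows.

For (ii), adding pieces one at a time gives $U\le(1+\Xi)^mu(T\cup A)$. Also $u(T\cup A)\le\Xi\,u(T)$. So $\kappa_2\le(1+\Xi)^{m+1}J^2$, which gives the upper bound.

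For (iii), each nonzero term of $V_1$ and $V_2$ corresponds to a single block move, and each move occurs at most $K$ times. The stationary flow of such a move is at least $J^{-m}/(KZ)$ times its smaller endpoint weight. We have $w(\sigma[B])\ge w(\sigma)$ and $w(\mathcal P^S)\ge w(\mathcal P)/W$. Hence $V_1+V_2\le K(1+W)J^mZ\,\mathcal E(g)$ for the new chain, and Lemma 3 gives (iii).

### B.3 Lower Bound

Applying the definition of $t_{\rm rel}$ to the indicator of a set $\mathcal A$ of structures gives
$$t_{\rm rel}\ge\frac{\min\{\mu(\mathcal A),\mu(\mathcal A^c)\}}{2\,\mathrm{Flow}(\mathcal A,\mathcal A^c)}, \tag{5}$$
where Flow sums $\mu(\mathcal P)P(\mathcal P,\mathcal P')$ over $\mathcal P\in\mathcal A$ and $\mathcal P'\notin\mathcal A$.

A move that changes $\mathcal P|_B$ from $\tau'$ to $\tau''$ induces a split, merge or exchange on $B$. A split requires one specified domain of $\mathcal P$ to be selected. A merge or exchange requires two. So the change has probability at most $Kq(\tau',\tau'')$ from every $\mathcal P$. Apply (4) in both directions and use reversibility. The flow between $\{\mathcal P|_B=\tau'\}$ and $\{\mathcal P|_B=\tau''\}$ is then at most $Ke^Wf(\tau',\tau'')/Z_B$.

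Let $\tau$ attain the maximum defining $H_B$. Let $\mathcal U$ contain the partitions of $B$ reachable from $\tau$ by moves with $f>w(\tau)/H_B$. Then $\tau_B\notin\mathcal U$. Take $\mathcal A=\{\mathcal P:\mathcal P|_B\in\mathcal U\}$.

By (4), both $\mathcal A$ and its complement have mass at least $e^{-W}w(\tau)/(KZ_B)$. The flow between them is at most $Ke^Ww(\tau)/(H_BZ_B)$. Now (5) gives $t_{\rm rel}\ge e^{-2W}H_B/K$. This completes the proof of Proposition 1. ∎

## Appendix C Barriers

**Proof of Corollary 1.** By Hoeffding's inequality, with the required probability all empirical two-item tables are within $O(\sqrt{\log(nJ)/n_c})$ of the truth. Consider a merge that unites a linked pair. In Lemma 1(a), $I_c$ is at least the empirical mutual information of that pair. By Pinsker's inequality, the merge multiplies $w$ by at least $(nJ)^2$ once the constant in the definition of a link is large.

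Every partition of $B$ other than $\{B\}$ admits such a merge. So $\tau_B=\{B\}$ and $H_B\le J^2$. If $|B|\ge2$, any path from the partition into single items starts with a merge, so $H_B\ge J^2$. Theorem 2 gives $t_{\rm rel}\asymp J^2$. By (1), (3) and Lemma 2,
$$1-\mu(\mathcal P^*)\le K\big\{e^W(1+K(nJ)^{-2})^J-1\big\}\le Kn^{-1/6}.\qquad∎$$

**Proof of Corollary 2.** Every proper subset $A$ of $B$ is uniformly distributed in each class. With the required probability, all counts on these subsets are within $O(\sqrt n)$ of their means. Stirling's formula then gives $M(A)\asymp2^{-|A|n}n^{-C(2^{|A|}-1)/2}$. Let $\tau_0$ be the partition of $B$ into single items. For $\tau\ne\{B\}$,
$$\frac{w(\tau)}{w(\tau_0)}\asymp J^{-2(k-|\tau|)}\,n^{-\frac C2\left(\sum_{A\in\tau}(2^{|A|}-1)-k\right)}. \tag{6}$$
The empirical parity bias is at least $\delta/2$ in absolute value in each class, again with the required probability. So $2^{kn}M(B)$ is exponentially large in $n$. Since $n\ge K\log J$, this gives $\tau_B=\{B\}$.

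Among partitions with two parts, the right side of (6) is largest at a balanced one, $\tau_1$. There it equals $J^{-2(k-2)}n^{-b_k}$. Every path from $\tau_0$ enters $\{B\}$ by merging two parts, and that move has $f\le Kw(\tau_1)/J^2$. Hence $H_B\ge J^{2k-2}n^{b_k}/K$.

Conversely, from any $\tau\ne\{B\}$, split down to $\tau_0$, merge up to $\tau_1$, and merge once more. By (6), every weight on this path is at least $\min\{w(\tau),w(\tau_1)\}/K$, and $w(\tau)\le Kw(\tau_0)$. So $H_B\le KJ^{2k-2}n^{b_k}$. Theorem 2 gives (a).

For (b), take $\mathcal A=\{\mathcal P|_B\ne\{B\}\}$ in (5). For any chain using these moves, the flow out of $\mathcal A$ is at most the probability that $\mathcal P|_B$ has two parts. Now apply (4), (6) and Lemma 2. ∎

## Appendix D MCMC with Latent Classes

In this appendix $K$ is the constant of Theorem 4 and is chosen last. The constants $K_1$, $K_2$ and those in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on it. Let $\mathbf c^*$ be the true labels, and put
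$$\delta_0=\delta/10,\qquad\xi=\sqrt{\ell/n},\qquad\eta=\Lambda/(KJ),\qquad L=\lceil K_1J\ell/\Lambda\rceil .$$
Since $\Lambda\le2J$, a large $K$ makes $\eta$, $\xi$, $L\xi$, $J\xi/\Lambda$ and $\ell/\Lambda$ as small as we wish. In particular $L\le\xi n$. Every pattern on at most $m$ items has probability at least $\delta^m$.

We use five events concerning the data, each of probability at least $1-\delta_0$. The first two follow from Hoeffding's inequality and Lemma 2.

- Under $\mathbf c^*$, each class has at least $\delta n/2$ members, and all its frequencies on sets of at most $m$ items are within $O(\xi)$ of the truth.
- Under $\mathbf c^*$, we have $W=O(1)$. In the heterogeneous case this holds for each class.

### D.1 The Posterior Lies Near the True Labels

For $c\ne c'$ let $v_j=p_{c,j}-p_{c',j}$ and $s_{cc'}(x)=\sum_jv_j(x_j)$. The means of $s_{cc'}$ under $p_c$ and $p_{c'}$ differ by $\|v\|^2\ge\Lambda$. Consider any law with independent domains of size at most $m$. By Hoeffding's inequality, a one-sided deviation of $s_{cc'}$ by $\|v\|^2/4$ has probability at most $\epsilon_0=e^{-\Lambda/(32m)}$.

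Let $Y_c$ be the set of $x$ at which no $s_{cc'}$ falls more than $\|v\|^2/4$ below its mean under $p_c$. The sets $Y_c$ are disjoint, and $s_{cc'}$ separates $Y_c$ from $Y_{c'}$ by $\|v\|^2/2$. So any such law gives mass above $\epsilon_0$ to at most one of them. Also $p_c(Y_c)\ge1-C\epsilon_0$ and $p_{c'}(Y_c)\le\epsilon_0$, whence
$$p_c\{\log(p_c/p_{c'})<\Lambda/(64m)\}\le C\epsilon_0+\sqrt{\epsilon_0}.$$
The third event is that every subject $i$ satisfies
$$x_i\in Y_{c_i^*},\qquad\log\frac{p_{c_i^*}(x_i)}{p_{c'}(x_i)}\ge\frac{\Lambda}{64m}\quad\text{for all }c'\ne c_i^*. \tag{7}$$

Call a labeling *far* if it differs from every renaming of $\mathbf c^*$ in more than $L$ places. Let $P^*$ be the true joint law of the data $X$ and labels, and let $G$ be their joint law under the prior.

A sequence has probability at most the reciprocal of the number of sequences with the same counts. Apply this to the labels and to each true domain, using the expression for $M$ in Appendix A. The true structures have prior probability $e^{-O(J\ell)}$, so
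$$G(X,\mathbf c^*)\ge e^{-O(J\ell)}P^*(X,\mathbf c^*). \tag{8}$$

Under $G$, condition on all parameters. Each fitted class $c$ has an index $\phi(c)$ such that it gives mass at most $\epsilon_0$ to every $Y_{c'}$ with $c'\ne\phi(c)$. The probability that more than $L$ subjects fall in such other sets is at most $(nC\epsilon_0)^L$.

Let $\mathcal D$ be the intersection of the first and third events. On $\mathcal D$, the data determine $\mathbf c^*$. If at most $L$ subjects fall in other sets, then $\phi(c_i)=c_i^*$ for all but $L$ subjects. Every true class has more than $L$ members, so $\phi$ is a permutation and $\mathbf c$ is not far. Therefore
$$\mathbb E\Big[1_{\mathcal D}\sum_{\mathbf c\text{ far}}\frac{G(X,\mathbf c)}{P^*(X,\mathbf c^*)}\Big]=\sum_{(X,\mathbf c^*)\in\mathcal D}\ \sum_{\mathbf c\text{ far}}G(X,\mathbf c)\le(nC\epsilon_0)^L\le e^{-K_1J\ell/(64m)}.$$
For large $K_1$, Markov's inequality and (8) give the fourth event: on $\mathcal D$, far labelings have posterior mass at most $\delta_0$.

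### D.2 The Label Update

The *label update* is the draw of $\theta$ and $\pi$ followed by the draw of the labels. Let $\mathcal P_c$ be the current structure of class $c$, and put $\tilde p_c=\bigotimes_{S\in\mathcal P_c}p_{c,S}$. This law depends only on $\mathcal P_c^\circ$. Call subject $i$ *clear* if
$$\log\{\tilde p_{c_i^*}(x_i)/\tilde p_{c'}(x_i)\}\ge\Lambda/(128m)\quad\text{for all }c'\ne c_i^*.$$

**Claim 1.** *Fix $K_2$. If at most $(\eta+\xi)n$ labels are wrong, then for any structures the update labels all clear subjects correctly, except with probability $(nJ)^{-K_2}$.*

*Proof.* The current frequencies are within $O(\eta+\xi)$ of the truth. Each coordinate of a Dirichlet draw is an order statistic of at least $\delta n/4$ uniform variables. By Hoeffding's inequality, all coordinates are within $O(\xi)$ of their means, except with probability $(nJ)^{-K_2}/2$.

The log-odds used in the update then differ from $\log(\tilde p_c/\tilde p_{c'})$ by $O(1+J\eta+J\xi)\le\Lambda/(256m)$. Some clear subject is mislabeled with probability at most $nCe^{-\Lambda/(256m)}\le(nJ)^{-K_2}/2$. ∎

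Let $\mu_{\mathbf c}$ be the posterior of the structures given labels $\mathbf c$.

**Claim 2.** *Suppose $\mathbf c$ has at most $L$ wrong labels. Then the domain search has relaxation time at most $T=O(J^{2m-2}n^{CQ^m})$. If the structures are drawn from $\mu_{\mathbf c}$, the label update returns $\mathbf c^*$ with probability at least $1-\delta_0$.*

*Proof.* Pass from $\mathbf c^*$ to $\mathbf c$ one subject at a time. Adding a subject with pattern $r$ to class $c$ multiplies $M(S)$ by
$$\frac{n_{cSr}+1}{n_c+R_S}=p_{c,S}(r)(1+O(\xi)).$$
Removing a subject divides $M(S)$ by such a factor. Since $p_{c,S}$ is the product of the laws of the pieces of $S$, each change multiplies $u(S)$ by $1+O(\xi)$. Hence $W$ changes by a factor $e^{O(L\xi)}$ and remains $O(1)$. Proposition 1(i) gives the first statement.

By (4), with $\mu_{\mathbf c}$-probability at least $1-\delta_0/2$, every true domain has $w(B)\le O(J)\,w(\mathcal P|_B)$. Apply Lemma 1(a) to $B$ and the parts of $\mathcal P|_B$. It gives $I_c=O(\xi^2)$. By Pinsker's inequality and the accuracy of the frequencies, $p_{c,B}$ is within $O(\xi)$ of the product of its marginals over $\mathcal P|_B$.

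Thus $|\log(\tilde p_c/p_c)|=O(J\xi)$ everywhere. By (7) every subject is clear, and Claim 1 applies. ∎

### D.3 Heterogeneous Models

The posterior is invariant under the label update. By Section D.1 and Claim 2, it gives mass at least $1-2\delta_0$ to the renamings of $\mathbf c^*$.

Under the conditions of (b), the first run of domain steps ends within $\delta_0$ of $\mu_{\mathbf c}$. The update then returns $\mathbf c^*$, except with probability $\delta_0$. The second run ends within $\delta_0$ of $\mu_{\mathbf c^*}$, and the second update keeps $\mathbf c^*$, except with probability $\delta_0$. The posterior is symmetric under renaming, so the total error is at most $6\delta_0$. This proves (b).

### D.4 Homogeneous Models

Here labels are updated before the structure has converged, so we need control over all structures.

Fix a pure structure $\sigma$ and classes $c\ne c'$. Put $z=\sum_{A\in\sigma}\|p_{c,A}-p_{c',A}\|_1^2$, so that $z\ge\Lambda/m$. Under $p_c$, Pinsker's inequality shows that $\log(\tilde p_c/\tilde p_{c'})$ has mean at least $z/2$. It is a sum of independent terms, one for each true domain, whose squared ranges total $O(z)$. So a subject fails to be clear with probability $e^{-\Omega(\Lambda)}$.

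The probability that some structure has more than $L$ unclear subjects is at most $J^J(ne^{-\Omega(\Lambda)})^L$. For large $K_1$ this is below $\delta_0$, which gives the fifth event.

Let $\mathcal G$ be the set of states $(\mathbf c,\mathcal P)$ with at most $L$ wrong labels. By Claim 1, the first iteration enters $\mathcal G$ and each later iteration stays there, each except with probability $(nJ)^{-K_2}$.

Let $P_1$ be the domain step. Let $P_2$ be the label update, modified to reject moves that leave $\mathcal G$. Both are reversible for $\Pi$, the posterior conditioned on $\mathcal G$. Both are positive semidefinite. For $P_1$ this follows from laziness. The label update is a data augmentation kernel and hence positive semidefinite (Liu et al., 1994), and the modification takes a principal submatrix and adds a nonnegative diagonal. Write $\mathcal E_1,\mathcal E_2$ for the two Dirichlet forms.

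For a function $g$ on $\mathcal G$, let $\bar g(\mathbf c)$ be its conditional mean given the labels, and let $V$ be its expected conditional variance. Claim 2 gives $V\le T\mathcal E_1(g)$, where we may take $T\ge1$.

Draw $(\mathbf c,\mathcal P)$ from $\Pi$ and apply $P_2$ to obtain $(\mathbf c',\mathcal P)$, which also has law $\Pi$. Given $\mathbf c$, Claim 2 shows that $\mathbf c'=\mathbf c^*$ with probability at least $1/2$. Hence
$$\mathbb E\{\bar g(\mathbf c)-\bar g(\mathbf c^*)\}^2\le2\,\mathbb E\{\bar g(\mathbf c)-\bar g(\mathbf c')\}^2\le6\{V+2\mathcal E_2(g)+V\}.$$
It follows that
$$\operatorname{Var}_\Pi g\le13T\{\mathcal E_1(g)+\mathcal E_2(g)\}. \tag{9}$$

Let $g_0$ be a probability density relative to $\Pi$, minus one. An iteration maps it to $g_2=P_2g_1$, where $g_1=P_1^Jg_0$. Both kernels have spectrum in $[0,1]$, so in $L^2(\Pi)$,
$$\mathcal E_1(g_1)\le\|g_0\|^2-\|g_1\|^2,\qquad\mathcal E_2(g_1)\le\|g_1\|^2-\|g_2\|^2 .$$
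With (9) and $\|g_2\|\le\|g_1\|$, this gives
$$\|g_2\|^2\le\frac{\|g_0\|^2}{1+1/(13T)}.$$

Every state has $\Pi$-mass at least $e^{-O(nJ\ell)}$. So the modified sampler is within $\delta_0$ of $\Pi$ after $t_0=O(TnJ\ell)$ iterations. The constant in $T$ does not depend on $K_2$, so we may choose $K_2$ with $(t_0+1)(nJ)^{-K_2}\le\delta_0$. The actual sampler then enters $\mathcal G$ and agrees with the modified one for the next $t_0$ iterations, except with probability $\delta_0$.

The renamed copies of $\mathcal G$ are disjoint, and by Section D.1 they carry posterior mass at least $1-\delta_0$. After random renaming, the sampler is therefore within $3\delta_0$ of the posterior. Further iterations commute with renaming and cannot increase this distance. Since $t_0+1\le(nJ)^K$, part (a) follows. ∎
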